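# THE EXACT MINIMAX REGRET RATE OF ONLINE PV-ESS SCHEDULING WITH LOOK-AHEAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the PV-ESS scheduling problem of Yang, Ying and Min [16]. There are $n$ storage units of capacity $C$, $T$ stages, exact predictions for $W$ stages, prices in a known range $[0,\xi_{\max}]$, a degradation penalty $\pi$ and a surplus penalty $\sigma$. In [16] the dynamic regret of Average Receding Horizon Control (ARHC) is placed between the orders $nT/W^2$ and $nT/W$. We assume $\xi_{\max}>\sigma+2\pi$ and put $\Delta=\xi_{\max}+\sigma-2\pi$. For every $W\ge1$ we give a deterministic algorithm whose dynamic regret is at most
$$\frac{\Delta CnT}{4(W+1)}+(\pi-\sigma)^+Cn.$$
The bound also holds when the units are coupled by convex costs with the same range of marginal prices. If the storage starts empty and the net demand of a stage can reach $\pm C$, every algorithm, even a randomized one, has regret at least $\frac14\Delta Cn\lfloor T/(W+1)\rfloor$. The long-run minimax regret per stage is then exactly $\Delta Cn/(4(W+1))$. For general compact convex sets of states and prices, we identify the leading constant as $W\to\infty$.

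*Key words and phrases.* Online optimization, dynamic regret, energy scheduling, receding horizon control, minimax optimality.

## 1. Introduction.

A household with photovoltaic (PV) panels and an energy storage system (ESS) can move energy from cheap or sunny hours to expensive ones. It must decide how much to store while knowing prices, generation and load only a few hours ahead. A full battery may leave no room for later solar energy, and an empty one may force a purchase at the peak price.

The cost of this limited foresight is measured by the dynamic regret, the worst-case excess of the online cost over the offline optimum. Yang, Ying and Min [16] introduced ARHC for this problem. Their main result [16, Theorem 3.3 and Corollary 1] bounds its regret by
$$\big((\xi_{\max}+\sigma)d_{\max}+(\xi_{\max}+\pi)C\big)\frac{nT}{W},\tag{1}$$
where $d_{\max}$ bounds the net demand. Their lower bound has order $nT/W^2$ and concerns ARHC alone. This leaves open both the true order for ARHC and the best regret that any algorithm can achieve.

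### 1.1. Contribution of this paper.

For the PV-ESS problem we assume exact predictions, known model parameters and $\xi_{\max}>\sigma+2\pi$.

Firstly, we propose Primal-Dual Average Receding Horizon Control (PD-ARHC), which solves one convex program per prediction window. Its regret is at most $\Delta CnT/(4(W+1))+(\pi-\sigma)^+Cn$ (Corollary 1). The bound does not involve $d_{\max}$, and the cost need not be separable over the units. When $d_{\max}\ge C$, its coefficient of $T$ is less than one sixth of that in (1).

Secondly, for an initially empty storage and $d_{\max}\ge C$, we prove that this coefficient is optimal among all algorithms, for every $n$ and $W$ (Theorem 3.6). If also $\pi\le\sigma$ and $W+1$ divides $T$, the upper and lower bounds are equal (Corollary 2). For an empty start, $d_{\max}\ge C$ and $\pi>0$, we also raise the lower bound for ARHC to order $nT/W$, with a constant about four times the optimal one when $\sigma$ is small (Theorem 3.1).

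Thirdly, for arbitrary compact convex sets of states and marginal prices, we show that the long-run minimax regret per stage lies between $\Gamma/(W+1)$ and $\Gamma/W$, where $\Gamma$ is a maximal covariance (Theorem 4.1). Neither bound can be improved in general.

### 1.2. Related work.

Averaging staggered plans goes back to Averaging Fixed Horizon Control (AFHC) [9]. Under ramp constraints, AFHC is asymptotically optimal within a class of forward-looking algorithms [3]. A competitive ratio $1+O(1/W)$ holds under a growth condition on the state cost [10], and regret decays exponentially in $W$ for smooth strongly convex costs [8]. Those conditions fail here, because the cost depends only on the change of state.

For storage, [5, 15] prove competitive ratios without look-ahead, and [5] adds a look-ahead heuristic. The work [11] bounds the loss from a single decision made with too short a horizon. Recent regret rates concern comparison with a policy class [2] or i.i.d. prices [1]. To our knowledge, the minimax dynamic regret for a general window has not been determined before.

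The closest method to ours is Regularization with Look-Ahead [12]. It averages plans that are regularized at the ends of their windows and analyzes them by duality, and we borrow this design. Prices as certificates for storage schedules are standard [6], and tying the price linearly to the storage level comes from Lyapunov control [14]. The new element is that a single plan may jump and violate the capacity, with these defects cancelling exactly in the average.

Our lower bounds neutralize the window by padding, as in [10]. They use a fair-coin example of the kind behind the additive prophet inequality of Hill and Kertz [7], whose constant is also $1/4$. The case of linear costs with $n=W=1$ is close to the additive prophet inequalities for transforms [4], and we claim no novelty for it.

## 2. Problem formulation.

The storage content is $s_t\in[0,C]^n$, with $s_0$ given. As in [16, Proposition 1], the problem is to minimize $\sum_{t=1}^Tf_t(s_t-s_{t-1})$, where
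$$f_t(r)=\sum_{i=1}^n\Big[(\xi_{t,i}+\sigma)(d_{t,i}+r_i)^++\pi|r_i|-\sigma r_i\Big].\tag{2}$$
Here $\xi_{t,i}\in[0,\xi_{\max}]$ is the price and $d_{t,i}\in[-d_{\max},d_{\max}]$ is the load minus the PV generation. We assume $C,d_{\max}>0$, $\pi,\sigma\ge0$ and $\xi_{\max}>\sigma+2\pi$.

Let $\mathcal F_{\rm PV}$ be the class of costs (2). It lies in the class $\mathcal F$ of all functions $g+\pi\|\cdot\|_1$, where $g:\mathbb R^n\to\mathbb R$ is convex with all subgradients in $[-\sigma,\xi_{\max}]^n$. The larger class includes, for example, several batteries behind one meter.

An online algorithm $\mathcal A$ knows $T$ and the model parameters, and chooses $s_t$ after seeing the costs up to $f_{t+W-1}$. Its dynamic regret on a class is
$$\mathrm{DR}(\mathcal A)=\sup_{f_1,\dots,f_T}\big(\mathbb E\,C_{\mathcal A}-C_{\rm offline}\big).$$
Here $C_{\mathcal A}$ and $C_{\rm offline}$ are the online and optimal costs, and the expectation is over the algorithm's randomness. The minimax regret is $\mathrm{DR}^*=\inf_{\mathcal A}\mathrm{DR}(\mathcal A)$.

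Put
$$\ell=\pi-\sigma,\qquad h=\xi_{\max}-\pi,\qquad \Delta=h-\ell,\qquad c=(\ell+h)/2.$$
Let $B=[-1,1]^n$, and let $\|\cdot\|$ be the Euclidean norm. We will work with the normalized problem
$$\min_{z_1,\dots,z_T\in B}\ \sum_{t=1}^T\phi_t(z_t-z_{t-1})-e\cdot z_T,\tag{3}$$
where $z_0,e\in B$ are known and each $\phi_t:\mathbb R^n\to\mathbb R$ is convex with subgradients in $B$.

**Proposition 1.** *An online algorithm with regret at most $R$ on every instance of (3) yields an online algorithm, with the same window, whose dynamic regret on $\mathcal F$ is at most $\Delta CR/4+\ell^+Cn$.*

*Proof.* Let $\eta(w)=\sum_i\max(\ell w_i,hw_i)$. The slope of $f_t(\rho)$ in $\rho_i$ is at least $\ell$ where $\rho_i>0$, and at most $h$ where $\rho_i<0$. Hence, for every $r$:

(M) The value $f_t(\rho)+\eta(r-\rho)$ does not increase when a coordinate $\rho_i$ outside the segment between $0$ and $r_i$ moves toward that segment.

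In particular, the minimum in
$$\tilde f_t(r)=\min_\rho\{f_t(\rho)+\eta(r-\rho)\}$$
is attained. The function $\tilde f_t$ is convex and $\tilde f_t\le f_t$. Also $\tilde f_t(r+w)\le\tilde f_t(r)+\eta(w)$, so its subgradients lie in $[\ell,h]^n$. Note that $\ell^+\in[\ell,h]$. Run the given algorithm on
$$\phi_t(r)=\frac4{\Delta C}\tilde f_t\Big(\frac C2r\Big)-\frac{2c}\Delta\mathbf 1\cdot r,\qquad e=\frac2\Delta(\ell^+-c)\mathbf 1,\qquad z_0=\frac2Cs_0-\mathbf 1,$$
and set $\tilde s_t=\frac C2(\mathbf 1+z_t)$. Up to an additive constant, $\Delta C/4$ times the objective of (3) equals
$$V(\tilde s)=\sum_t\tilde f_t(\tilde s_t-\tilde s_{t-1})-\ell^+\mathbf 1\cdot\tilde s_T.$$
Since $\min V\le C_{\rm offline}$, we get $V(\tilde s)\le C_{\rm offline}+\Delta CR/4$.

Let $\rho_t$ attain the minimum defining $\tilde f_t(\tilde s_t-\tilde s_{t-1})$. Output the projection $s_t$ of $s_{t-1}+\rho_t$ onto $[0,C]^n$. The box $[0,C]^n-s_{t-1}$ contains both $0$ and $r=\tilde s_t-s_{t-1}$. So (M) and the subadditivity of $\eta$ give
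$$\begin{aligned}f_t(s_t-s_{t-1})+\eta(\tilde s_t-s_t)&\le f_t(\rho_t)+\eta(\tilde s_t-s_{t-1}-\rho_t)\\&\le\tilde f_t(\tilde s_t-\tilde s_{t-1})+\eta(\tilde s_{t-1}-s_{t-1}).\end{aligned}$$
Sum over $t$, and use $\tilde s_0=s_0$ and $\eta(w)\ge\ell^+\mathbf 1\cdot w$. The cost of $s$ is then at most $V(\tilde s)+\ell^+\mathbf 1\cdot s_T\le V(\tilde s)+\ell^+Cn$. ∎

## 3. Receding Horizon methods.

We first show what the existing methods lose. We then present the new algorithm and prove that it is optimal.

### 3.1. Receding Horizon Control and its averages.

Receding Horizon Control (RHC), AFHC and ARHC [16, Algorithms 1–3] minimize the cost over windows of at most $W$ stages, with a free final content. Each window starts from $s_0$ or from a content computed in an earlier window. The output is a computed content or an average of such contents.

**Theorem 3.1.** *Let $s_0=0$, $\pi>0$ and $d_{\max}\ge C$. On $\mathcal F_{\rm PV}$, each of RHC, AFHC and ARHC has dynamic regret at least $(\xi_{\max}-2\pi)Cn\lfloor T/(W+1)\rfloor$.*

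*Proof.* We give all units the same data, so it suffices to treat $n=1$. Repeat a cycle consisting of one cheap stage $(\xi,d)=(0,0)$, then $W-1$ idle stages $(\xi_{\max},0)$, then one peak stage $(\xi_{\max},C)$.

A window contains at most one peak, and only idle stages precede it in the window. Set $p_t=\xi_{\max}$ up to and including that peak, and $p_t=0$ elsewhere. If there is no peak, set $p_t=0$ throughout. Then $f_t(r)\ge f_t(0)+p_tr+\pi|r|$ on the window. For a schedule that starts empty, $\sum_tp_t(s_t-s_{t-1})\ge0$. Staying empty is therefore the unique optimum, and by induction all three algorithms stay empty.

Charging fully at the cheap stage and discharging at the peak saves $(\xi_{\max}-2\pi)C$ in each complete cycle. ∎

### 3.2. Primal-Dual Average Receding Horizon Control.

We describe the algorithm for Problem (3). Put
$$\beta=\frac1{W+1},\qquad\kappa=\frac{W-1}{W+1}=1-2\beta,$$
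and define the jointly convex function
$$H(\alpha,\nu)=\max_{p\in B}\big\{\|p+\alpha\|_1+\nu\cdot p-\beta\|p\|^2\big\}.$$
Let $\phi_t^*$ be the convex conjugate of $\phi_t$. It is proper and lower semicontinuous, with domain contained in $B$.

As in ARHC, round $\tau=2-W,\dots,T$ plans the stages from $t_1=\max(\tau,1)$ to $t_2=\min(\tau+W-1,T)$. Stage $t$ is thus planned in the rounds $t-W+1,\dots,t$. If $t<T$, it is the last stage of round $t-W+1$. It satisfies $t_1\le t<t_2$ in exactly the $W-1$ rounds
$$M_t=\{t-W+2,\dots,t\}.$$

The variables of a round are:

- prices $x_t\in B$ for $t_1\le t\le t_2$;
- vectors $y_t\in B$ and $\nu_t\in3B$ for $t_1\le t<t_2$;
- a vector $y_T\in B$ if $t_2=T$.

The vectors $m_t$ for $t<t_2$, and the vector $\bar\nu_{t_1-1}$, are fixed before the round, as specified in Algorithm 1. For $t_1\le t<t_2$ put
$$a_t=x_{t+1}-x_t,\qquad u_t=\frac{Wy_t+m_t}{W-1},\qquad v_t=\frac{Wy_t+\nu_t}{W-1}.\tag{4}$$
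At the ends of the window put $v_{t_1-1}=-\bar\nu_{t_1-1}$ and
$$(u_{t_2},Q)=\begin{cases}\big(-x_{t_2},\ (1-\beta)\|x_{t_2}\|^2\big),&t_2<T,\\ \big(y_T,\ \|e-x_T\|_1-e\cdot y_T\big),&t_2=T.\end{cases}$$
The plan enters stage $t$ with content $v_{t-1}$ and leaves it with content $u_t$. Its increment is $r_t=u_t-v_{t-1}$. The round minimizes
$$\begin{aligned}J_\tau={}&\sum_{t=t_1}^{t_2}\big[\phi_t(r_t)+\phi_t^*(x_t)\big]+v_{t_1-1}\cdot x_{t_1}+\beta\|x_{t_1}\|^2\\&+\sum_{t=t_1}^{t_2-1}\frac{H\big((W-1)a_t-m_t,\nu_t\big)}{W-1}+Q.\end{aligned}\tag{5}$$
When $W=1$, (4) is vacuous and the last sum is empty. Since $v_{t_1-1}$ is a constant, $J_\tau$ is a proper, convex, lower semicontinuous function of at most $3nW$ real variables on a compact set. A minimizer therefore exists, and we mark it by a superscript $(\tau)$.

---

**Algorithm 1** Primal-Dual Average Receding Horizon Control

**Inputs:** $z_0$, $e$, $W\ge1$. Set $\bar\nu_0\leftarrow-z_0$.

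**For** $\tau=2-W$ to $T$:

- *I) Solve the sub-problem.* Minimize $J_\tau$.
- *II) Record data for later rounds.* If $t_2<T$, set $m_{t_2}\leftarrow x_{t_2}^{(\tau)}$. If $1\le\tau<T$, set $\bar\nu_\tau\leftarrow\frac1{W-1}\sum_{j\in M_\tau}\nu_\tau^{(j)}$, or $\bar\nu_\tau\leftarrow m_\tau$ when $W=1$.
- *III) Average.* If $\tau\ge1$, output $z_\tau\leftarrow\frac1W\sum_{j=\tau-W+1}^\tau u_\tau^{(j)}$.

---

**Theorem 3.2.** *For all $n,T,W\ge1$, PD-ARHC is feasible for Problem (3), and its regret is at most $nT/(W+1)$.*

We prepare the proof with three lemmas. A single plan need not be a schedule, since $u_t$ may differ from $v_t$ and both may lie outside $B$. The first lemma shows that the average is a schedule.

**Lemma 3.3.** *For $1\le t\le T$ we have $z_t\in B$ and $z_t-z_{t-1}=\frac1W\sum_{\tau=t-W+1}^tr_t^{(\tau)}$.*

*Proof.* Let $1\le t<T$ and $W\ge2$. Let $\bar y_t\in B$ be the mean of $y_t^{(\tau)}$ over $\tau\in M_t$. By (4),
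$$\sum_{\tau=t-W+1}^tu_t^{(\tau)}=-m_t+(W\bar y_t+m_t),\qquad\sum_{\tau=t-W+2}^{t+1}v_t^{(\tau)}=(W\bar y_t+\bar\nu_t)-\bar\nu_t.$$
Hence $z_t=\bar y_t\in B$, and both sums equal $Wz_t$. If $W=1$, both sums equal $-m_t=z_t\in B$. Finally, $v_0^{(\tau)}=z_0$ in the $W$ rounds $\tau\le1$, and $z_T$ is a mean of vectors $y_T^{(\tau)}\in B$. ∎

The next lemma is the inequality that produces the denominator $W+1$.

**Lemma 3.4.** *Let $m,x,x'\in B$ and $a=x'-x$, and define $\nu\in3B$ by*
$$\nu_i=m_i-\kappa(a_i+m_i|a_i|).\tag{6}$$
*Then*
$$H\big((W-1)a-m,\nu\big)-W\|a\|_1+m\cdot x-\nu\cdot x'\le(1-\beta)(n+\|m\|^2)+\kappa(\|x'\|^2-\|x\|^2).$$

*Proof.* We have $|\nu_i|\le\big|1-\kappa|a_i|\big|+\kappa|a_i|\le3$. Both sides of the inequality are sums over coordinates, so take $n=1$. Changing the signs of $m,x,x'$ leaves both sides unchanged, so assume $A=x-x'\ge0$. With $\theta=1-m\in[0,2]$, we have $\nu=m+\kappa\theta A$.

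We must show that, for every $p\in[-1,1]$, both numbers
$$\begin{aligned}G_\pm={}&\pm\big(p-m-(W-1)A\big)-WA+\nu(p-x')+mx-\beta p^2\\&+\kappa(x^2-x'^2)-(1-\beta)(1+m^2)\end{aligned}$$
are nonpositive. Adding $\delta\ge0$ to both $x$ and $x'$ increases $G_\pm$ by $\kappa A(1+m)\delta\ge0$. We may therefore take $x=1$ and $x'=b:=1-A\in[-1,1]$.

Now $1-\nu=\theta(2\beta+\kappa b)$ and $1-\beta=\kappa+\beta$, so
$$\begin{aligned}G_-&=(1-\nu)(b-p)-\beta p^2-\kappa b^2-(1-\beta)\theta^2-2\beta\theta\\&=-\kappa\big[\theta^2+b^2-\theta b(b-p)\big]-\beta\big[(\theta+p)^2+2\theta A\big].\end{aligned}$$
Since $|b-p|\le2$, the first bracket is at least $(\theta-|b|)^2$. Thus $G_-\le0$.

Next, $G_+-G_-=(2\kappa+4\beta)(p+\theta-1)-2\kappa(W+1)A$. This gives
$$G_+=-\kappa\big[m^2+(1-p)(2-\theta b)+A(2W+1-mb)\big]-\beta\big[(\theta+p-2)^2+2\theta A\big].$$
Every term in the brackets is nonnegative, so $G_+\le0$. ∎

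The last lemma bounds the value of each sub-problem, whatever the costs are.

**Lemma 3.5.** *In every round,*
$$\min J_\tau\le\sum_{t=t_1}^{t_2-1}\frac{(1-\beta)(n+\|m_t\|^2)}{W-1}+\beta n\,\mathbb 1\{t_2=T\}.$$

*Proof.* Define each $\nu_t$ from $m_t$ and $a_t$ by (6). Then every $r_t$ is a continuous function of the variables $(x,y)$. If $t_2=T$, put $a_T=e-x_T$. Consider the map
$$x_t\mapsto\operatorname*{arg\,min}_w\Big\{\phi_t^*(w)+\tfrac12\|w-x_t-r_t\|^2\Big\},\qquad y_t\mapsto\operatorname{proj}_B(y_t+a_t).$$
Proximal maps and projections are continuous, so this is a continuous self-map of a product of cubes. By Brouwer's theorem it has a fixed point.

At the fixed point, $r_t\in\partial\phi_t^*(x_t)$, and $a_t$ lies in the normal cone of $B$ at $y_t$. That is,
$$\phi_t(r_t)+\phi_t^*(x_t)=x_t\cdot r_t,\qquad a_t\cdot y_t=\|a_t\|_1.$$
Together with (4), this gives
$$\sum_{t=t_1}^{t_2}x_t\cdot r_t+v_{t_1-1}\cdot x_{t_1}=\sum_{t=t_1}^{t_2-1}\frac{-W\|a_t\|_1+m_t\cdot x_t-\nu_t\cdot x_{t+1}}{W-1}+x_{t_2}\cdot u_{t_2}.$$
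Insert this in (5) and apply Lemma 3.4 to each $t<t_2$. Since $\kappa=(W-1)\beta$, the squared prices telescope, and
$$J_\tau\le\sum_{t=t_1}^{t_2-1}\frac{(1-\beta)(n+\|m_t\|^2)}{W-1}+\beta\|x_{t_2}\|^2+x_{t_2}\cdot u_{t_2}+Q.$$
If $t_2<T$, the last three terms sum to zero. If $t_2=T$, they sum to $\beta\|x_T\|^2+\|a_T\|_1-a_T\cdot y_T\le\beta n$. ∎

We can now combine the three lemmas.

*Proof of Theorem 3.2.* Round $\tau$ uses only costs up to $\phi_{\tau+W-1}$, and feasibility follows from Lemma 3.3. Let $z^*$ solve (3), let $R$ be the regret, and put
$$X_t=\sum_{\tau=t-W+1}^tx_t^{(\tau)},\qquad S_t=\sum_{\tau=t-W+1}^t\big[\phi_t(r_t^{(\tau)})+\phi_t^*(x_t^{(\tau)})\big].$$
Lemma 3.3, Jensen's inequality and the Fenchel–Young inequality give
$$W\big[\phi_t(z_t-z_{t-1})-\phi_t(z_t^*-z_{t-1}^*)\big]\le S_t-X_t\cdot(z_t^*-z_{t-1}^*).$$
Sum by parts, and use $z_0^*=z_0$ and $z_t^*\in B$:
$$WR\le\sum_{t=1}^TS_t+X_1\cdot z_0+\sum_{t=1}^{T-1}\|X_{t+1}-X_t\|_1+\|We-X_T\|_1-We\cdot z_T.\tag{7}$$
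The boundary terms satisfy
$$X_1\cdot z_0=\sum_{\tau\le1}v_0^{(\tau)}\cdot x_1^{(\tau)},\qquad\|We-X_T\|_1-We\cdot z_T\le\sum_{\tau>T-W}Q^{(\tau)}.\tag{8}$$

Suppose $W\ge2$. Fix $1\le t<T$ and write $p=x_{t+1}^{(t+1)}$. Then
$$X_{t+1}-X_t=\frac1{W-1}\sum_{\tau\in M_t}\big[p+(W-1)a_t^{(\tau)}-m_t\big].$$
By the definition of $H$, and since $v_t^{(t+1)}=-\bar\nu_t$,
$$\|X_{t+1}-X_t\|_1\le\sum_{\tau\in M_t}\frac{H\big((W-1)a_t^{(\tau)}-m_t,\nu_t^{(\tau)}\big)}{W-1}+v_t^{(t+1)}\cdot p+\beta\|p\|^2.\tag{9}$$
Substitute (8) and (9) into (7). The right side then consists of all the terms of $\sum_\tau\min J_\tau$ except two groups: the terms $\beta\|x_1^{(\tau)}\|^2\ge0$ for $\tau\le1$, and the terms $Q^{(t-W+1)}=(1-\beta)\|m_t\|^2$ for $1\le t<T$.

Each $M_t$ has $W-1$ elements, and exactly $W$ rounds have $t_2=T$. Lemma 3.5 therefore yields
$$WR\le\sum_\tau\min J_\tau-(1-\beta)\sum_{t=1}^{T-1}\|m_t\|^2\le(1-\beta)n(T-1)+W\beta n=W\beta nT.$$

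If $W=1$, replace (9) by
$$\|p-m_t\|_1\le\tfrac12\big(n+\|p-m_t\|^2\big)=\tfrac n2+Q^{(t)}+v_t^{(t+1)}\cdot p+\beta\|p\|^2.$$
Then $R\le\sum_\tau\min J_\tau+n(T-1)/2\le nT/2$, again by Lemma 3.5. ∎

Proposition 1 carries the bound back to the scheduling problem.

**Corollary 1.** *Let $\xi_{\max}>\sigma+2\pi$. For all $n,T,W\ge1$ and every $s_0$, PD-ARHC applied through Proposition 1 satisfies, on $\mathcal F$ and hence on $\mathcal F_{\rm PV}$,*
$$C_{\text{PD-ARHC}}-C_{\rm offline}\le\frac{(\xi_{\max}+\sigma-2\pi)CnT}{4(W+1)}+(\pi-\sigma)^+Cn.$$

We next prove a lower bound that holds for all algorithms.

**Theorem 3.6.** *Let $\xi_{\max}>\sigma+2\pi$, $s_0=0$ and $k=\lceil C/d_{\max}\rceil$. On $\mathcal F_{\rm PV}$, every online algorithm $\mathcal A$, deterministic or randomized, satisfies*
$$\mathrm{DR}(\mathcal A)\ge\frac{\Delta Cn}4\Big\lfloor\frac T{W+2k-1}\Big\rfloor.$$

*Proof.* Let $\hat s$ be a feasible comparison schedule with $\hat s_0=s_0$. Let $p_t\in\partial f_t(\hat s_t-\hat s_{t-1})$ and $p_{T+1}=0$. Convexity and summation by parts give
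$$C_{\mathcal A}-C_{\rm offline}\ge\sum_{t=1}^T(p_t-p_{t+1})\cdot(s_t-\hat s_t).\tag{10}$$
We construct a random instance together with $\hat s$ and $p$. All units receive the same data, so we bound the contribution of one coordinate to (10).

An idle stage $(\xi,d)=(\xi_{\max},0)$ has $[\ell,h]\subset\partial f_t(0)$. Begin with $T\bmod(W+2k-1)$ idle stages, on which $\hat s_t=0$ and $p_t=c$. Divide the remaining stages into cycles of length $W+2k-1$. For each cycle draw an independent uniform $Y\in\{0,C\}$. Put $q=h$ if $Y=C$, and $q=\ell$ otherwise. The comparison schedule enters each cycle empty or full, and the cycle has three phases.

1. *$k$ stages with $p_t=c$.* If $\hat s$ enters empty, use $(\xi,d)=(c-\pi,0)$, whose slope on $[0,\infty)$ is $c$. If it enters full, use $(c+\pi,C/k)$, whose slope on $[-C/k,0]$ is $c$. Both prices lie in $[0,\xi_{\max}]$. The schedule $\hat s$ moves to $Y$ in equal steps.
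2. *$W-1$ idle stages with $p_t=q$.* The schedule $\hat s$ stays at $Y$.
3. *$k$ stages with $p_t=q$.* If $Y=C$, use $(\xi_{\max},C/k)$, whose slope on $[-C/k,0]$ is $h$. If $Y=0$, use $(\xi_{\max},-C/k)$, whose slope on $[0,C/k]$ is $\ell$. The schedule $\hat s$ moves to $C-Y$ in equal steps. As an exception, it stays empty in the final cycle if $Y=0$ and $\ell>0$.

In every case $p_t\in\partial f_t(\hat s_t-\hat s_{t-1})$. Only the last stages of phases 1 and 3 contribute to (10).

At the end of phase 3, either $\hat s_t=0$ and $p_t\ge p_{t+1}$, or $\hat s_t=C$ and $p_t\le p_{t+1}$. That term is nonnegative.

At the end of phase 1, the window reaches no stage of phase 3, so $s_t$ is independent of $Y$. Since $\mathbb Eq=c$, that term has expectation
$$\mathbb E\big[(c-q)(s_t-Y)\big]=\mathbb E\big[(q-c)Y\big]=\Delta C/4.$$
Summing over cycles and coordinates proves the bound on average over the instance, and hence for some instance. ∎

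**Corollary 2.** *Let $\xi_{\max}>\sigma+2\pi$, $s_0=0$ and $d_{\max}\ge C$. On both $\mathcal F_{\rm PV}$ and $\mathcal F$, for all $n,W\ge1$,*
$$\lim_{T\to\infty}\frac{\mathrm{DR}^*}T=\frac{(\xi_{\max}+\sigma-2\pi)Cn}{4(W+1)}.$$
*If also $\pi\le\sigma$ and $W+1$ divides $T$, then $\mathrm{DR}^*/T$ equals this value, and PD-ARHC attains it.*

*Proof.* Combine Corollary 1 with Theorem 3.6 for $k=1$. ∎

For $d_{\max}<C$, the two long-run bounds differ by the factor $(W+2k-1)/(W+1)$, which tends to $1$ as $W$ grows.

## 4. General storage sets.

This section examines how much of the result depends on the shape of the box. Let $K,P\subset\mathbb R^n$ be nonempty, compact and convex. The states, including $s_0$, now lie in $K$. The costs $f_t:\mathbb R^n\to\mathbb R$ range over all convex functions with subgradients in $P$. Define
$$\Gamma=\sup\mathbb E\big[(q-\mathbb Eq)\cdot(Y-\mathbb EY)\big],$$
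where the supremum is over all random pairs $(q,Y)$ in $P\times K$.

**Theorem 4.1.** *In this setting, for all $T,W\ge1$,*
$$\Gamma\Big\lfloor\frac T{W+1}\Big\rfloor\le\mathrm{DR}^*\le\Gamma\Big\lfloor\frac{T-1}W\Big\rfloor.$$

*Proof.* For the upper bound, divide time into blocks $[t_1,t_2]$ of length $W$, the last possibly shorter. At the start of a block, $s_{t_1-1}$ is known. Define
$$L=\sum_{t=t_1}^{t_2}\big[f_t(s_t-s_{t-1})-f_t(\hat s_t-\hat s_{t-1})\big]+p\cdot(s_{t_1-1}-\hat s_{t_1-1})-q\cdot(s_{t_2}-\hat s_{t_2}).$$
The algorithm chooses $p\in P$ and $s_{t_1},\dots,s_{t_2}\in K$ to minimize the maximum of $L$ over $q\in P$ and $\hat s_{t_1-1},\dots,\hat s_{t_2}\in K$. In the last block, $q$ is fixed to $0$.

The function $L$ is continuous, and convex in $(p,s)$ on a compact convex set. By the minimax theorem [13], $\min\max L=\sup_\mu\min\mathbb E_\mu L$, where $\mu$ ranges over finitely supported laws of $(q,\hat s)$. Given $\mu$, take $s_t=\mathbb E\hat s_t$ for $t\ge t_1$, and $p\in\partial f_{t_1}(s_{t_1}-s_{t_1-1})$. The subgradient inequality at $t_1$ and Jensen's inequality at the later stages give
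$$\mathbb E_\mu L\le\mathbb E\big[q\cdot(\hat s_{t_2}-\mathbb E\hat s_{t_2})\big].$$
So $\min\max L$ is at most $\Gamma$, and at most $0$ in the last block.

Now evaluate $L$ with $\hat s$ equal to the offline optimum and, in each block but the last, with $q$ equal to the next block's $p$. On summing over blocks, the linear terms cancel. This proves the upper bound.

For the lower bound, fix a law of $(q,Y)$ and draw an independent copy for each cycle of $W+1$ stages. A cycle has the cost $(\mathbb Eq)\cdot r$, then $W-1$ idle costs $\max_{p\in P}p\cdot r$, then the cost $q\cdot r$. Leftover stages come first, with cost $(\mathbb Eq)\cdot r$, $p_t=\mathbb Eq$ and $\hat s_t=s_0$.

In (10), take $p_t=\mathbb Eq$ at the first stage of a cycle and $p_t=q$ at the others. Let $\hat s_t=Y$ on the first $W$ stages. At the last stage, let $\hat s_t$ minimize $(p_t-p_{t+1})\cdot\hat s_t$ over $K$, so that this stage contributes a nonnegative term. At the first stage, $s_t$ is independent of $(q,Y)$. The expected contribution there is $\mathbb E[(q-\mathbb Eq)\cdot Y]$. Taking the supremum over laws finishes the proof. ∎

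For $K=P=B$ we have $\Gamma=n$. Theorem 3.2 with $e=0$ then shows that the lower bound is attained whenever $W+1$ divides $T$.

The upper bound is approached when many units share one capacity. Let $n$ be even, $K=\{s\ge0:\mathbf 1\cdot s\le1\}$, $P=[0,1]^n$ and $T=NW+1$. Then $\Gamma\le1$. Use linear costs $q_j\cdot r$ at the times $jW+1$, for $0\le j\le N$, and idle costs between them. Each $q_j\in\{0,1\}^n$ has $n/2$ ones, and $q_{j+1}$ arises from $q_j$ by swapping a uniformly chosen zero with a uniformly chosen one.

In (10), let $p_t$ be the first linear price at or after time $t$. At time $jW+1<T$, move $\hat s$ to the unit vector of the coordinate that rises next. At time $T$, move it to $0$, which makes the last term nonnegative. Each of the first $N$ linear stages contributes
$$1-\mathbb E\big[(q_{j+1}-q_j)\cdot s_{jW+1}\big]\ge1-2/n.$$
Hence $\mathrm{DR}^*\ge(1-2/n)\Gamma N$. In particular, the rate $\Gamma/(W+1)$ is not attainable for all convex sets.

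## 5. Conclusion and future work.

We have determined the minimax dynamic regret per stage of PV-ESS scheduling for every look-ahead window, assuming $\xi_{\max}>\sigma+2\pi$, an initially empty storage and $d_{\max}\ge C$. The value is $\Delta Cn/(4(W+1))$. Randomization does not lower it, and convex coupling within $\mathcal F$ does not raise it. It is attained by averaging receding horizon plans that carry prices as well as storage contents.

When $d_{\max}<C$, and for general convex sets, we have found the leading constant as $W\to\infty$ but not the exact value for each $W$. Our results are also worst-case statements under exact predictions. The behavior of PD-ARHC with noisy forecasts and on measured data remains to be studied.
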